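# The Equivalence of Reinforcement Learning Frameworks Can Be Independent of ZFC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alexander and Pedersen asked which formalizations of reinforcement learning (RL) are equivalent. Say that one framework *reduces* to another if its agents and environments can be translated, by arbitrary functions, so that every environment ranks the agents as before. We consider the usual frameworks with Borel agents and environments and bounded rewards, and sort those with an average-reward criterion or an uncountable action or percept space into six types. Frameworks of the same type are provably equivalent. Of the 30 reducibility questions between distinct types, 13 have provable positive answers. The other 17 are independent of ZFC, if ZFC is consistent. For example, ZFC cannot decide whether discounted RL with continuous percepts needs more than two actions, or whether lower and upper average reward are equivalent.

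## 1 Introduction

*Is reinforcement learning one subject, or several?* Anyone who formalizes RL must choose a set of actions, a set of percepts, and a rule for aggregating rewards, and must decide who may randomize. Alexander and Pedersen [2] proposed that such a choice is harmless if agents can be carried across it without disturbing their relative intelligence. They compared four frameworks with finite alphabets and integer rewards. They also asked about other choices, such as rational versus real rewards.

We show that several questions of this kind cannot be answered from the usual axioms of mathematics. Call two frameworks equivalent if each can be translated into the other, by arbitrary functions, while preserving every environment's ranking of the agents. For Borel agents and environments, and assuming ZFC is consistent, each of the following is then independent of ZFC:

- In discounted RL with continuous percepts, continuous actions are equivalent to two actions.
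- In total-reward RL with continuous actions, where the percept is the reward, real rewards in $[0,1]$ are equivalent to rational ones.
- With two actions and two percepts, the $\liminf$ and $\limsup$ definitions of average reward are equivalent.
- With two actions and two percepts, and performance measured by the average reward guaranteed almost surely, deterministic RL is equivalent to stochastic RL.

These are instances of a classification (Theorem 1) which also identifies many choices as provably harmless. Our translations differ from the *transformations* of [2], for a reason explained in Section 2.

Majeed and Hutter [12] reduce finite action sets exactly to binary ones, and note that continuous actions can be handled approximately. The first statement above concerns an exact version for continuous actions. Ben-David et al. [5] proved an independence result in machine learning, about the learnability of a particular class.

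Our use of the continuum hypothesis (CH) adapts a classical construction from the theory of universal functions and abstract rectangles, due to Sierpiński, Kunen [9] and Rao [16]; see [10]. On the negative side, the closest result is Miller's [13, Theorem 5.10]: consistently, the Borel subsets of the plane lie in no bounded level of the $\sigma$-algebra generated by arbitrary rectangles. Combined with our classification, this would already separate the types with countable alphabets. To separate the others we prove a hereditary version, in the side-by-side Sacks model (Theorem 2).

## 2 Preliminaries

**Definition 1** ([2]). An **RL framework** is a triple $\mathscr F=(A,E,V)$, with $A$ a set of **agents**, $E$ a set of **environments**, and $V^\pi_\mu\in\mathbb R$ the **performance** of $\pi\in A$ in $\mu\in E$. We assume $A$ and $E$ are nonempty. The framework is **bounded** if $V$ is, and its **size** is $\max(|A|,|E|)$.

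A transformation from $\mathscr F$ to $\overline{\mathscr F}=(\overline A,\overline E,\overline V)$, as defined in [2], sends agents forward, $\pi\mapsto\pi^*$, and environments backward, $\mu\mapsto\mu_*$. It requires $\mu$ to rank the translated agents as $\mu_*$ ranks the originals, and imposes two nontriviality conditions. Source environments outside the range of $\mu\mapsto\mu_*$ play no role, so almost everything can be forgotten.

**Example 1.** Take any two discounted frameworks from Definition 3 below. Let $p(\pi)$ be the probability that $\pi$ answers one fixed opening percept with one fixed action. Let $\pi^*$ choose between two actions with probabilities $p(\pi)$ and $1-p(\pi)$, and afterwards repeat a fixed action. Every target environment scores $\pi^*$ by an affine function of $p(\pi)$. Three source environments therefore supply all the rankings needed for a transformation.

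We instead require that every source environment survive.

**Definition 2.** A **reduction** from $\mathscr F$ to $\overline{\mathscr F}$ is a pair of functions $A\to\overline A$ and $E\to\overline E$, both written $\bullet^*$, such that for all $\pi,\rho\in A$ and $\mu\in E$,
$$V^\pi_\mu<V^\rho_\mu\iff \overline V^{\pi^*}_{\mu^*}<\overline V^{\rho^*}_{\mu^*}.$$
It is **exact** if $\overline V^{\pi^*}_{\mu^*}=cV^\pi_\mu+d_\mu$ for a constant $c>0$ and reals $d_\mu$. We write $\mathscr F\le\overline{\mathscr F}$ if a reduction exists. Two frameworks are **equivalent** if each reduces to the other.

Reductions compose, and so do exact reductions. A transformation whose environment map is onto yields a reduction, by choosing a right inverse. As in [2], the translating functions need not be measurable or computable.

We write $\mathbb N=\{1,2,\dots\}$ and use the following facts from [8]. Here $1\le\alpha<\omega_1$, and $X,Z$ are Polish spaces.

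- All uncountable standard Borel spaces are Borel isomorphic. A Borel injection between standard Borel spaces has Borel range and Borel inverse.
- There is a **universal** $\Sigma^0_\alpha$ subset of $2^{\mathbb N}\times X$, whose sections are all the $\Sigma^0_\alpha$ subsets of $X$. Some $\Pi^0_\alpha$ subset of $2^{\mathbb N}$ is not $\Sigma^0_\alpha$.
- Every uncountable Borel subset of $X$ contains a Cantor set.
- (Kuratowski–Ulam) If $N\subseteq X\times Z$ is meager, then the section $N_u$ is meager for comeager many $u$.
- (Montgomery) If $D\subseteq X\times Z$ is $\Sigma^0_\alpha$, then so is $\{u:D_u\text{ is nonmeager}\}$.

## 3 Preserving relative intelligence

Rankings by single environments can be aggregated in two familiar ways. The first is by election [1, 2]. Given an ultrafilter $\mathcal U$ on $E$, put $\pi\le_{\mathcal U}\rho$ if $\{\mu:V^\pi_\mu\le V^\rho_\mu\}\in\mathcal U$.

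The second is by weighted averages, in the style of Legg and Hutter [11]. For bounded $\mathscr F$, let $\mathscr F^{\rm mix}$ have the same agents as $\mathscr F$. Its environments are the sequences $(w_i,\mu_i)_{i\in\mathbb N}$ with $w_i\ge0$ and $\sum_i w_i=1$, and its performance is $\sum_iw_iV^\pi_{\mu_i}$. Then $\mathscr F^{\rm mix}\le\overline{\mathscr F}^{\rm mix}$ says that, under a single translation of agents, every weighted intelligence ranking of the source is reproduced by one of the target.

**Lemma 1 (Preservation).**

1. Given a reduction and an ultrafilter $\mathcal U$ on $E$, there is an ultrafilter $\mathcal U^*$ on $\overline E$ such that $\pi\le_{\mathcal U}\rho$ iff $\pi^*\le_{\mathcal U^*}\rho^*$.
2. An exact reduction between bounded frameworks yields $\mathscr F^{\rm mix}\le\overline{\mathscr F}^{\rm mix}$.

*Proof.* (1) Let $\mathcal U^*$ consist of the sets whose preimage under $\mu\mapsto\mu^*$ lies in $\mathcal U$. (2) Send $(w_i,\mu_i)_i$ to $(w_i,\mu_i^*)_i$. Differences in performance are multiplied by $c$. ∎

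## 4 Concrete results

Fix standard Borel spaces $\mathcal A$ of **actions** and $\mathcal E$ of **percepts**, and a bounded Borel **reward** function $R:\mathcal E\to\mathbb R$. Assume there are distinct actions $y^0,y^1$, and percepts $x^0,x^1$ with rewards $0$ and $1$.

A **history** is a finite alternating sequence $x_1y_1x_2\cdots$ of percepts and actions. Let $H_A$ be the set of histories ending in a percept, and $H_E$ the set of all other histories. A **stochastic agent** is a Borel map $H_A\to\Delta(\mathcal A)$, and a **stochastic environment** is a Borel map $H_E\to\Delta(\mathcal E)$. Here $\Delta$ denotes the space of all Borel probability measures. Such a map is **deterministic** if its values are point masses.

An agent and an environment generate a random infinite history. Put $r_t=R(x_t)$, $\bar r_n=\frac1n\sum_{t\le n}r_t$, and $\ell=\liminf_n\bar r_n$.

**Definition 3.** A **standard framework** consists of the above data and one of five performance criteria:

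- **discounted reward**, $\mathbb E\sum_t\gamma^tr_t$, for some $0<\gamma<1$;
- **total reward**, $\lim_n\mathbb E\sum_{t\le n}r_t$, keeping as in [2] only those environments in which the limit is a real number for every agent;
- **lower average**, $\liminf_n\mathbb E\,\bar r_n$;
- **upper average**, $\limsup_n\mathbb E\,\bar r_n$;
- **almost-sure average**, $\operatorname{ess\,inf}\ell$.

Under the first two criteria, agents and environments are stochastic. Under the three averages, either side or both may be restricted to be deterministic.

The first four criteria are treated in [15]. Almost-sure guarantees on averages are studied, for example, in [17].

**Definition 4.** The **type** of a standard framework is given by the following table, in which "countable" includes finite.

| Type | Actions | Percepts | Criterion |
|---|---|---|---|
| $\mathsf{Low}$ | countable | countable | lower average, or almost-sure average with both sides deterministic |
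| $\mathsf{Up}$ | countable | countable | upper average |
| $\mathsf{Sure}$ | countable | countable | almost-sure average with at least one side stochastic |
| $\mathsf{Act}$ | uncountable | countable | any |
| $\mathsf{Per}$ | countable | uncountable | any |
| $\mathsf{Both}$ | uncountable | uncountable | any |

Discounted and total reward over countable alphabets receive no type. They lie strictly below all six types (Proposition 5).

Write $\mathsf X\sqsubseteq\mathsf Y$ if Figure 1 has a directed path, possibly empty, from $\mathsf X$ to $\mathsf Y$.

$$\begin{array}{ccccccc}\mathsf{Low}&&&&\mathsf{Act}&&\\&\searrow&&\nearrow&&\searrow&\\&&\mathsf{Sure}&&&&\mathsf{Both}\\&\nearrow&&\searrow&&\nearrow&\\\mathsf{Up}&&&&\mathsf{Per}&&\end{array}$$

*Figure 1. The reductions provable in ZFC.*

Our main result says that this diagram is all that ZFC can prove, and that ZFC refutes none of the missing arrows.

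**Theorem 1.** Let $\mathscr G$ and $\mathscr H$ be standard frameworks of types $\mathsf X$ and $\mathsf Y$.

1. If $\mathsf X\sqsubseteq\mathsf Y$, then $\mathscr G\le\mathscr H$. In particular, frameworks of the same type are equivalent.
2. If CH holds, then every framework of size at most $2^{\aleph_0}$ reduces to $\mathscr H$. In particular, $\mathscr G$ and $\mathscr H$ are equivalent.
3. In the extension of a model of ZFC + CH by the countable-support product of $\aleph_2$ Sacks forcings, $\mathscr G\le\mathscr H$ holds only if $\mathsf X\sqsubseteq\mathsf Y$.

The reductions in parts 1 and 2 can be taken exact whenever their source is bounded.

**Corollary 1.** Assume ZFC is consistent. Reducibility is provable for 13 of the 30 ordered pairs of distinct types, and independent of ZFC for the other 17.

The four statements in the introduction compare, in order, $\mathsf{Both}$ with $\mathsf{Per}$, $\mathsf{Both}$ with $\mathsf{Act}$, $\mathsf{Low}$ with $\mathsf{Up}$, and $\mathsf{Low}$ with $\mathsf{Sure}$. We prove the three parts of Theorem 1 in turn.

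### 4.1 Proof of Theorem 1, part 1

We attach to each type a property that makes sense for an arbitrary framework. First **normalize** $V$ by composing it with a strictly increasing map into $[0,1]$. Use an affine map if $V$ is bounded, and otherwise a homeomorphism onto $(0,1)$. For the average criteria, do this by rescaling the rewards into $[0,1]$. No ranking changes.

A **coding** of a set is any function from it to $2^{\mathbb N}$. Countably many codings can be merged into one, since $(2^{\mathbb N})^{\mathbb N}$ is homeomorphic to $2^{\mathbb N}$.

**Definition 5.** A framework, with $V$ normalized, has **property**

- $\mathsf{Low}$, if there is a coding $f$ of $A$ such that every set $\{\pi:V^\pi_\mu>q\}$ is the $f$-preimage of an $F_\sigma$ set;
- $\mathsf{Up}$, if the same holds for the sets $\{\pi:V^\pi_\mu<q\}$;
- $\mathsf{Sure}$, if $V=\inf_{k\in\mathbb N}V_k$, where each $(A,E,V_k)$ has property $\mathsf{Low}$ and values in $[0,1]$;
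- $\mathsf{Act}$, if $V^\pi_\mu=\psi_\mu(f(\pi))$;
- $\mathsf{Per}$, if $V^\pi_\mu=\phi_\pi(g(\mu))$;
- $\mathsf{Both}$, if $V^\pi_\mu=\max\{\phi_\pi(g(\mu)),\psi_\mu(f(\pi))\}$.

In the last three, $f$ and $g$ are some codings of $A$ and $E$, and $\phi_\pi,\psi_\mu:2^{\mathbb N}\to[0,1]$ are some Borel functions. In the first two it suffices to check rational $q$.

**Lemma 2.** Let $\mathscr F$ be a standard framework.

1. It has property $\mathsf{Both}$.
2. If $\mathcal E$ is countable, it has property $\mathsf{Act}$. If $\mathcal A$ is countable, it has property $\mathsf{Per}$.
3. Suppose both are countable. The lower average has property $\mathsf{Low}$, the upper average has property $\mathsf{Up}$, and all three averages have property $\mathsf{Sure}$. Discounted and total reward have both $\mathsf{Low}$ and $\mathsf{Up}$.

Consequently, a framework of type $\mathsf X$ has property $\mathsf Y$ whenever $\mathsf X\sqsubseteq\mathsf Y$.

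*Proof.* For each criterion there are bounded Borel functions $u_1,u_2,\dots$, each depending on finitely many steps of the history, and a Borel function $\Theta:\mathbb R^{\mathbb N}\to[0,1]$, such that
$$V^\pi_\mu=\Theta(\mathbb Eu_1,\mathbb Eu_2,\dots).\tag{1}$$
For the first four criteria take $u_t=r_t$, and let $\Theta$ be $0$ where the defining expression gives no value in $[0,1]$. For the fifth, put $p_q=\Pr(\ell>q)$. With $q,q'$ ranging over the rationals,
$$p_q=\sup_{q'>q}\ \sup_m\ \inf_{m'\ge m}\Pr(\bar r_n\ge q'\text{ for all }m\le n\le m'),\qquad V=\sup\{q:p_q=1\}.\tag{2}$$

(1) Give $H_A$ a Polish topology generating its Borel sets, and fix a Borel isomorphism $\Delta(\mathcal A)\cong2^{\mathbb N}$. An agent then corresponds to a Borel subset of $H_A\times\mathbb N$. Its **rank** is the least $\alpha$ for which this set is $\Sigma^0_\alpha$. Fixing a universal $\Sigma^0_\alpha$ set gives each agent of rank $\alpha$ an index $a\in2^{\mathbb N}$, and the output of the agent with index $a$ is jointly Borel in $a$ and the history. Do the same for environments.

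By iterated integration and equation (1), for each pair $\alpha,\beta$ there is a Borel function $W_{\alpha\beta}(a,e)$ giving the performance of an agent of rank $\alpha$ and index $a$ in an environment of rank $\beta$ and index $e$.

Choose distinct **names** $n_\alpha\in2^{\mathbb N}$ for $\alpha<\omega_1$. Put $f(\pi)=(n_\alpha,a)$ and $g(\mu)=(n_\beta,e)$. Define
$$\phi_\pi(n,e')=\begin{cases}W_{\alpha\beta'}(a,e')&\text{if }n=n_{\beta'}\text{ with }1\le\beta'\le\alpha,\\0&\text{otherwise.}\end{cases}$$
This is Borel because $\alpha$ is countable. Define $\psi_\mu$ symmetrically. Each of $\phi_\pi(g(\mu))$ and $\psi_\mu(f(\pi))$ equals $V^\pi_\mu$ or $0$. At least one equals $V^\pi_\mu$, since $\alpha\le\beta$ or $\beta\le\alpha$.

(2) Let $\mathcal E$ be countable. For $\vec x\in\mathcal E^n$, let $Q_{\vec x}$ be the law of the first $n$ actions of $\pi$ when it is fed the percepts $\vec x$. The countable family $(Q_{\vec x})$ is a point of a standard Borel space, which we embed in $2^{\mathbb N}$ to obtain $f(\pi)$. If $u$ depends on $n$ steps, then
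$$\mathbb Eu=\sum_{\vec x\in\mathcal E^n}\int u(x_1y_1\cdots x_ny_n)\prod_{t\le n}\mu(x_t\mid x_1y_1\cdots y_{t-1})\;Q_{\vec x}(d\vec y).$$
For fixed $\mu$ this is a Borel function of $(Q_{\vec x})$, once we set it to $0$ where the series is not absolutely convergent. Now apply equation (1). If $\mathcal A$ is countable, exchange the roles of agent and environment.

(3) The space $\Delta(\mathcal A)^{H_A}$ is Polish in the product of the total variation topologies. Code an agent by recording which members of a countable base contain it. Every open set is then the preimage of an open set, so every $F_\sigma$ set is the preimage of an $F_\sigma$ set.

Fix $\mu$. The probability of each finite history is continuous in $\pi$, so by Scheffé's lemma each $\mathbb Eu_j$ is continuous. For continuous functions $c_n$, the set
$$\{\liminf_nc_n>q\}=\bigcup_{q'>q}\bigcup_m\bigcap_{n\ge m}\{c_n\ge q'\}$$
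is $F_\sigma$, and likewise $\{\limsup_nc_n<q\}$. This proves the claims about $\mathsf{Low}$ and $\mathsf{Up}$.

It remains to check $\mathsf{Sure}$. For the lower average take $V_k=V$. For the upper average take the lower semicontinuous functions $V_k=\sup_{n\ge k}\mathbb E\,\bar r_n$. For the almost-sure average take
$$V_k=\sup\{q\in\mathbb Q:p_q>1-1/k\}.$$
By equation (2), $p_q$ is a countable supremum of upper semicontinuous functions. Hence each set $\{p_q>c\}$ is $F_\sigma$, and so is each $\{V_k>q\}$. Clearly $V_k\ge V$. If $q>V$ is rational, then $p_q<1$, so $V_k\le q$ for large $k$. Thus $V=\inf_kV_k$.

For the final assertion, note that the almost-sure and lower averages agree when both sides are deterministic. ∎

The next lemma uses the true-stage method from recursion theory.

**Lemma 3.** Suppose $f$ witnesses property $\mathsf{Low}$. For each $\mu$ there are functions $w_n:2^{\mathbb N}\to[0,1]$, with $w_n$ depending only on the first $n$ bits, such that $V^\pi_\mu=\liminf_nw_n(f(\pi))$ for all $\pi$.

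*Proof.* Splitting the $F_\sigma$ sets into closed pieces gives closed sets $C_i$ and rationals $q_i\in[0,1]$, for $i\in\mathbb N$, such that $V^\pi_\mu=v(f(\pi))$, where
$$v(z)=\sup\{q_i:z\in C_i\}.$$
Empty suprema and maxima are $0$.

Given $z$, call $i$ **alive at $n$** if some point of $C_i$ agrees with $z$ in its first $n$ bits. Say that $i$ **dies at $n$** if it is alive at $n-1$ but not at $n$. Let $k_n$ be the least $i\le n$ that dies at $n$, or $n$ if there is none. Put
$$w_n(z)=\max\{q_i:i\le k_n,\ i\text{ is alive at }n\}.$$

Each index dies at most once, so $k_n\to\infty$. If $z\in C_i$, then $i$ is always alive. Hence $\liminf_n w_n(z)\ge v(z)$.

Since $k_n\to\infty$, there are infinitely many $n$ with $k_m>k_n$ for all $m>n$. For such $n$, no index $i\le k_n$ dies after $n$. As $C_i$ is closed, any such index alive at $n$ has $z\in C_i$. Hence $w_n(z)\le v(z)$ for infinitely many $n$. ∎

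**Lemma 4 (Realization).** A framework with property $\mathsf Y$ reduces to every standard framework of type $\mathsf Y$. If it is bounded, the reduction can be taken exact.

*Proof.* We construct an exact reduction from the normalized framework. In situations not described, agents output $y^0$ and environments output $x^0$.

The **rounding** of rates $\lambda_1,\lambda_2,\ldots\in[0,1]$ is the bit sequence
$$\lfloor\lambda_1+\dots+\lambda_t\rfloor-\lfloor\lambda_1+\dots+\lambda_{t-1}\rfloor.$$
Its $t$-th average is within $1/t$ of that of the rates.

We also define a **payment** of $v\in[0,1]$. Under an average criterion, it is the rounding of the constant rate $v$. Under discounted or total reward, it is one random bit with mean $v$, followed by zeros.

*Type $\mathsf{Both}$.* Fix Borel injections $\iota:2^{\mathbb N}\to\mathcal E\setminus\{x^0,x^1\}$ and $j:2^{\mathbb N}\times[0,1]\to\mathcal A$. The environment $\mu^*$ opens with $\iota(g(\mu))$. The agent $\pi^*$ answers $\iota(z)$ with $j(f(\pi),\phi_\pi(z))$. On receiving $j(z',v')$ as the first action, $\mu^*$ sends a payment of $\max\{v',\psi_\mu(z')\}$ using $x^0,x^1$. The performance is $cV^\pi_\mu+d_\mu$, where $c=\gamma^2$ under discounting and $c=1$ otherwise.

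*Type $\mathsf{Act}$.* The environment opens with $x^0$, and the agent plays $j(f(\pi),0)$. The environment continues as before.

*Type $\mathsf{Per}$.* The environment opens with $\iota(g(\mu))$. The agent answers $\iota(z)$ by playing a payment of $\phi_\pi(z)$ using $y^0,y^1$. The environment responds to $y^1$ with $x^1$ and to other actions with $x^0$. Under discounted or total reward it does so only for the first action.

In these three cases the constructions are Borel, and deterministic under the average criteria. Under total reward, all rewards vanish after step 2, so the environments are admissible.

*Type $\mathsf{Low}$.* The agent $\pi^*$ plays the bits of $f(\pi)$ in order. The environment $\mu^*$ reads $y^1$ as $1$ and every other action as $0$, obtaining a sequence $z$. It sends the rounding of the rates
$$\lambda_1=0,\qquad\lambda_t=w_n(z)\quad\text{for }n!<t\le(n+1)!,$$
with $w_n$ from Lemma 3. At such a time $t$ it has seen at least $n$ actions.

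The lower limit of the averages is at least that of the rates. At time $(n+1)!$ the average is $w_n(z)+o(1)$. So the performance is $\liminf_nw_n(f(\pi))=V^\pi_\mu$.

*Type $\mathsf{Up}$.* Apply the preceding construction to $1-V$, and exchange $x^0$ with $x^1$.

*Type $\mathsf{Sure}$.* Merge the codings for the $V_k$ into one coding $f$. Let $\mu_k$ be the environment constructed for $V_k$ in the $\mathsf{Low}$ case. Its output depends only on the past actions.

If environments may be stochastic, $\pi^*$ plays the bits of $f(\pi)$, and $\mu^*$ chooses fairly between $x^0$ and $x^1$ until the first $x^1$. If this occurs at time $k$, it follows $\mu_k$ thereafter. Otherwise agents may be stochastic, and $\pi^*$ selects $k$ in the same way with $y^0,y^1$ before playing the bits of $f(\pi)$. The environment waits for $k$ and then starts $\mu_k$.

In both cases each $k$ is selected with probability $2^{-k}$, and then $\ell=(V_k)^\pi_\mu$. Thus $\operatorname{ess\,inf}\ell=V^\pi_\mu$. ∎

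**Proposition 1 (Part 1 of Theorem 1).** If $\mathsf X\sqsubseteq\mathsf Y$, then $\mathscr G\le\mathscr H$, by an exact reduction if $\mathscr G$ is bounded.

*Proof.* Combine Lemmas 2 and 4. ∎

### 4.2 Proof of Theorem 1, part 2

Under CH, agents and environments can be ordered so that each has only countably many predecessors. In any pair, the later one can carry a table containing the outcome. The following lemma is a form of the classical argument credited in the introduction.

**Lemma 5.** Assume CH. Let $A,E$ be nonempty sets of size at most $2^{\aleph_0}$, and let $G:A\times E\to2^{\mathbb N}$. There is a coding $f$ of $A$ with the following property. For each $\mu\in E$ there are closed sets $C_1,C_2,\dots$ covering $f(A)$, and continuous maps $g_i:2^{\mathbb N}\to2^{\mathbb N}$, such that
$$G(\pi,\mu)=g_i(f(\pi))\quad\text{whenever }f(\pi)\in C_i.$$

*Proof.* Write $A=\{\pi_\alpha:\alpha<\omega_1\}$ and $E=\{\mu_\beta:\beta<\omega_1\}$, fixing one index for each element. Choose distinct names $n_\alpha\in2^{\mathbb N}$. Let $f(\pi_\alpha)$ consist of $n_\alpha$ together with a sequence listing the pairs $(n_\beta,G(\pi_\alpha,\mu_\beta))$ for $\beta\le\alpha$, with repetitions allowed.

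Fix $\mu_\beta$. We use two countable families of closed sets.

- For each $k$, take the set of codes whose $k$-th pair begins with $n_\beta$. The associated map reads the second entry of that pair.
- For each $\alpha<\beta$, take the set of codes whose own name is $n_\alpha$. The associated map is constantly $G(\pi_\alpha,\mu_\beta)$.

The first family covers $f(\pi_\alpha)$ when $\alpha\ge\beta$, and the second when $\alpha<\beta$. Each map returns the required value. ∎

**Proposition 2 (Part 2 of Theorem 1).** Under CH, every framework of size at most $2^{\aleph_0}$ reduces to every standard framework of any of the six types, by an exact reduction if it is bounded.

*Proof.* Let $G(\pi,\mu)$ record, for each rational $q$, whether $V^\pi_\mu>q$ and whether $V^\pi_\mu<q$. By Lemma 5, the set of agents for which a given bit of $G(\cdot,\mu)$ equals $1$ is the $f$-preimage of an $F_\sigma$ set. So the framework has properties $\mathsf{Low}$ and $\mathsf{Up}$. Apply Lemma 4 and then Proposition 1. ∎

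Standard frameworks have size at most $2^{\aleph_0}$, since their agents and environments are Borel maps. So under CH all six types are equivalent.

### 4.3 Proof of Theorem 1, part 3

We first isolate the set-theoretic content of the questions. Consider two statements.

- **(Flat)** There is a function $h:2^{\mathbb N}\to2^{\mathbb N}$ such that every $G_\delta$ set is the $h$-preimage of an $F_\sigma$ set.
- **(Swap)** There are a coding $c$ of the Borel subsets of $2^{\mathbb N}$, and Borel sets $C_z\subseteq2^{\mathbb N}$ for $z\in2^{\mathbb N}$, such that $z\in B\iff c(B)\in C_z$.

Aumann [3] showed that evaluation of Borel functions cannot be made jointly measurable. Statement (Swap) asks only for measurability in the code, one point $z$ at a time.

**Proposition 3.** The following hold in ZFC.

1. A reduction in either direction between standard frameworks of types $\mathsf{Low}$ and $\mathsf{Up}$ implies (Flat). Conversely, (Flat) implies that types $\mathsf{Low}$, $\mathsf{Up}$ and $\mathsf{Sure}$ are equivalent, and that every framework with $A,E$ standard Borel and $V$ Borel reduces to them.
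2. A reduction in either direction between standard frameworks of types $\mathsf{Act}$ and $\mathsf{Per}$ implies (Swap). Conversely, (Swap) implies that types $\mathsf{Act}$, $\mathsf{Per}$ and $\mathsf{Both}$ are equivalent.

*Proof.* For a family $\mathcal B$ of subsets of $2^{\mathbb N}$, let $\mathscr M(\mathcal B)$ be the framework with agents $z\in2^{\mathbb N}$, environments $B\in\mathcal B$, and performance $1$ if $z\in B$ and $0$ otherwise. With the identity coding, $\mathscr M(F_\sigma)$, $\mathscr M(G_\delta)$ and $\mathscr M(\mathrm{Borel})$ have properties $\mathsf{Low}$, $\mathsf{Up}$ and $\mathsf{Act}$ respectively. Exchanging agents with environments in the last gives a framework $\mathscr M'$ with property $\mathsf{Per}$. By Lemma 4, each reduces to the standard frameworks of the corresponding type.

Reductions preserve ties. So under any reduction from one of these four frameworks, each environment has a **threshold**: agents that scored $1$ now score strictly above it, and agents that scored $0$ score strictly below it.

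(1) Suppose $\mathscr M(G_\delta)$ reduces to a framework with property $\mathsf{Low}$, witnessed by $f$. Using the thresholds, $h(z)=f(z^*)$ witnesses (Flat). If $\mathscr M(F_\sigma)$ reduces to a framework with property $\mathsf{Up}$, the same argument applies to the complements of its environments.

Conversely, assume (Flat). Call a family of subsets of a set **tame** if a single coding exhibits each member as the preimage of an $F_\sigma$ set. A countable union of tame families is tame, by merging codings. The countable unions of members of a tame family form a tame family. So do their complements, on replacing the coding $f$ by $h\circ f$.

By induction, for each $\alpha<\omega_1$ the $\Sigma^0_\alpha$ subsets of a Polish space form a tame family. If $V$ is Borel, the sets $\{\pi:V^\pi_\mu>q\}$ and $\{\pi:V^\pi_\mu<q\}$, for rational $q$, have bounded rank. So the framework has properties $\mathsf{Low}$ and $\mathsf{Up}$. The same conclusion follows from property $\mathsf{Sure}$, because, with $q'$ rational,
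$$\{V>q\}=\bigcup_{q'>q}\bigcap_k\{V_k>q'\},\qquad\{V<q\}=\bigcup_{q'<q}\{V>q'\}^c.$$
Lemmas 2 and 4 finish the proof of this part.

(2) Suppose $\mathscr M(\mathrm{Borel})$ reduces to a framework with property $\mathsf{Per}$, with thresholds $q_B$. Then
$$z\in B\iff\phi_{z^*}(g(B^*))>q_B.$$
Put $c(B)=(g(B^*),q_B)$ and $C_z=\{(e,q):\phi_{z^*}(e)>q\}$, identifying $2^{\mathbb N}\times\mathbb R$ with $2^{\mathbb N}$ by a Borel isomorphism. This gives (Swap). If $\mathscr M'$ reduces to a framework with property $\mathsf{Act}$, with thresholds $q_z$, take instead $c(B)=f(B^*)$ and $C_z=\{\psi_{z^*}>q_z\}$.

Conversely, assume (Swap). For Borel $\psi:2^{\mathbb N}\to[0,1]$, let $\hat\psi$ list the codes $\hat\psi_q=c(\{\psi>q\})$ for rational $q\in[0,1]$. For each fixed $z$,
$$\psi(z)=\sup\{q:\hat\psi_q\in C_z\}$$
is a Borel function of $\hat\psi$. Given property $\mathsf{Both}$, appending $\hat\psi_\mu$ to $g(\mu)$ therefore gives property $\mathsf{Per}$. Appending $\hat\phi_\pi$ to $f(\pi)$ gives property $\mathsf{Act}$. Again apply Lemmas 2 and 4. ∎

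To refute both statements in one model we need a known fact about products (see [6]).

**Lemma 6.** A nonmeager Borel subset $N$ of a countable product of Cantor sets contains a product of nonempty perfect sets.

*Proof.* Passing to a clopen box, assume $N\supseteq\bigcap_nO_n$ with each $O_n$ dense and open. We maintain finitely many disjoint nonempty clopen pieces in each coordinate, starting with the whole factor. At any stage only finitely many coordinates have more than one piece, so the pieces form finitely many boxes.

At stage $n$, treat these boxes in turn, shrinking their pieces so that each box lies in $O_n$. Then, in each of the first $n$ coordinates, replace every piece by two disjoint nonempty clopen subsets of diameter at most $2^{-n}$. Each coordinate converges to a perfect set, and the product of these sets lies in every $O_n$. ∎

For a set $I$, let $\mathbb S^I$ be the countable-support product of Sacks forcing. A condition is a function $p$ with countable domain in $I$ whose values are nonempty perfect subsets of $2^{\mathbb N}$. Stronger conditions have larger domains and smaller values. Write $[p]=\prod_{\xi\in\operatorname{dom}p}p(\xi)$. The forcing adds distinct reals $s_\xi$ for $\xi\in I$, and $p$ forces $\dot s{\restriction}\operatorname{dom}p\in[p]$. We use two standard facts [4, 7].

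- **(S1)** Under CH, $\mathbb S^I$ has no antichain of size $\aleph_2$ and preserves all cardinals.
- **(S2)** If $\dot a$ names an element of $2^{\mathbb N}$ and $p\in\mathbb S^I$, then there are $q\le p$ and a continuous $\phi:[q]\to2^{\mathbb N}$ with $q\Vdash\dot a=\phi(\dot s{\restriction}\operatorname{dom}q)$.

Ground-model Borel sets and continuous maps are interpreted in the extension through their codes.

**Theorem 2.** Force with $\mathbb S^{\omega_2}$ over a model of ZFC + CH, and let $X=\{s_\xi:\xi<\omega_2\}$. In the extension, let $Y\subseteq X$ have size $\aleph_2$, let $h:2^{\mathbb N}\to2^{\mathbb N}$ be any function, and let $1\le\alpha<\omega_1$. Then there is a $\Pi^0_\alpha$ set $B$ such that
$$B\cap Y\ne h^{-1}(S)\cap Y\quad\text{for every }\Sigma^0_\alpha\text{ set }S.$$

*Proof.* Work in the ground model, and suppose $p_0$ forces that $\dot Y,\dot h,\alpha$ form a counterexample. Let $U\subseteq2^{\mathbb N}\times2^{\mathbb N}$ be the universal $\Sigma^0_\alpha$ set given by the usual recursive construction. It remains universal in the extension.

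*Step 1: choosing an unused coordinate.* For each ground-model $\Pi^0_\alpha$ set $B$, choose a nice name $\dot c_B$ for an element of $2^{\mathbb N}$ such that
$$p_0\Vdash\ \forall z\in\dot Y\ \bigl(z\in B\iff(\dot c_B,\dot h(z))\in U\bigr).\tag{3}$$
By CH there are only $\aleph_1$ such sets $B$. By (S1), each nice name involves at most $\aleph_1$ conditions. So there is $I\subseteq\omega_2$ of size $\aleph_1$ such that every $\dot c_B$ is an $\mathbb S^I$-name.

Since $\dot Y$ is forced to have size $\aleph_2$, there are $\xi\notin I$ and $p\le p_0$ with $p\Vdash\dot s_\xi\in\dot Y$. By (S2), we may assume that $\xi\in\operatorname{dom}p$ and
$$p\Vdash\dot h(\dot s_\xi)=\phi(\dot s{\restriction}\operatorname{dom}p)$$
for a continuous $\phi:[p]\to2^{\mathbb N}$.

*Step 2: choosing $B$.* Let $K=p(\xi)$, and identify $K$ homeomorphically with $2^{\mathbb N}\times2^{\mathbb N}$. Take $H\subseteq2^{\mathbb N}$ that is $\Pi^0_\alpha$ but not $\Sigma^0_\alpha$, and put $B=H\times2^{\mathbb N}\subseteq K$. Since $K$ is closed, $B$ is $\Pi^0_\alpha$ in $2^{\mathbb N}$.

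Apply (S2) in $\mathbb S^I$ to $\dot c_B$ and $p{\restriction}I$. This gives $r\le p{\restriction}I$ in $\mathbb S^I$ and a continuous $\psi$ with $r\Vdash\dot c_B=\psi(\dot s{\restriction}\operatorname{dom}r)$. Let $q$ agree with $r$ on $I$ and with $p$ elsewhere. Then $q\le p$, and $q(\xi)$ is still $K$.

Write $[q]=K\times Z$, where $Z$ is the product of the other coordinates. Composing with projections, regard $\phi$ as a map on $K\times Z$ and $\psi$ as a map on $Z$. Set
$$D=\{(u,z)\in K\times Z:(\psi(z),\phi(u,z))\in U\},\qquad N=D\,\triangle\,(B\times Z).$$
The set $D$ is $\Sigma^0_\alpha$, and $N$ is Borel. By (3), $q$ forces $\dot s{\restriction}\operatorname{dom}q\notin N$.

*Step 3: almost all sections of $N$ are meager.* The set $N$ contains no product of nonempty perfect sets. Such a product would be $[q']$ for some $q'\le q$ with the same domain. The inclusion $[q']\subseteq N$ is a $\Pi^1_1$ statement and would persist to the extension, so $q'$ would force $\dot s{\restriction}\operatorname{dom}q\in N$.

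By Montgomery's theorem, $T=\{u\in K:N_u\text{ is nonmeager}\}$ is Borel. Suppose it is uncountable, and choose a Cantor set $K'\subseteq T$. By Kuratowski–Ulam, $N\cap(K'\times Z)$ is nonmeager in $K'\times Z$. Lemma 6 then gives a product of perfect sets inside $N$, which is impossible. So $T$ is countable.

*Step 4: the contradiction.* By Montgomery's theorem, $D'=\{u:D_u\text{ is nonmeager}\}$ is $\Sigma^0_\alpha$. For $u\notin T$, the section $D_u$ is comeager if $u\in B$ and meager otherwise. Thus $D'$ and $B$ agree outside $T$.

Choose $b\in2^{\mathbb N}$ such that $2^{\mathbb N}\times\{b\}$ misses $T$. Then $H=\{a:(a,b)\in D'\}$ is $\Sigma^0_\alpha$, contrary to its choice. ∎

**Proposition 4 (Part 3 of Theorem 1).** In the model of Theorem 2, (Flat) and (Swap) fail, and $\mathscr G\le\mathscr H$ implies $\mathsf X\sqsubseteq\mathsf Y$.

*Proof.* Theorem 2 with $Y=X$ and $\alpha=2$ refutes (Flat).

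Suppose (Swap) holds. There are only $\aleph_1$ Borel ranks, so for some $\alpha$ the set $Y=\{z\in X:C_z\in\Sigma^0_\alpha\}$ has size $\aleph_2$. Let $U$ be a universal $\Sigma^0_\alpha$ set, and choose $h$ with $C_z=U_{h(z)}$ for $z\in Y$. For every Borel set $B$ and every $z\in Y$,
$$z\in B\iff h(z)\in\{a:(a,c(B))\in U\}.$$
The set on the right is $\Sigma^0_\alpha$, contradicting Theorem 2.

By Proposition 3, there is no reduction for any of the pairs
$$(\mathsf{Low},\mathsf{Up}),\quad(\mathsf{Up},\mathsf{Low}),\quad(\mathsf{Act},\mathsf{Per}),\quad(\mathsf{Per},\mathsf{Act}).$$
If $\mathsf X\not\sqsubseteq\mathsf Y$, then Figure 1 shows that one of these pairs $(\mathsf X_0,\mathsf Y_0)$ satisfies $\mathsf X_0\sqsubseteq\mathsf X$ and $\mathsf Y\sqsubseteq\mathsf Y_0$. Composing a reduction $\mathscr G\le\mathscr H$ with those of Proposition 1 would give a reduction for that pair. ∎

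Propositions 1, 2 and 4 together establish Theorem 1.

**Remark 1 (Markov environments).** In the discounted $\mathsf{Per}$ and $\mathsf{Both}$ cases of Lemma 4, the agent needs only the current percept, and the environment needs only the current percept and action. These frameworks are therefore equivalent to their restrictions to Markov decision processes and stationary policies. The question of continuous versus binary actions remains independent in that setting.

**Remark 2 (Weighted intelligence).** For bounded standard frameworks, Corollary 1 also holds with $\mathscr G^{\rm mix}\le\mathscr H^{\rm mix}$ in place of $\mathscr G\le\mathscr H$. The positive results follow from exactness and Lemma 1.

For the negative results, note that $\mathscr G\le\mathscr G^{\rm mix}$, and that the derivations of (Flat) and (Swap) use only the target's property $\mathsf{Low}$, $\mathsf{Up}$, $\mathsf{Act}$ or $\mathsf{Per}$. Each passes from $\mathscr H$ to $\mathscr H^{\rm mix}$. For $\mathsf{Low}$, the set $\{\sum_iw_iV_{\mu_i}>q\}$ is the union of the sets $\bigcap_{i\le n}\{V_{\mu_i}>q_i\}$ over finite rational tuples with $\sum_{i\le n}w_iq_i>q$. For $\mathsf{Up}$, use $1-V$. For $\mathsf{Act}$, average the functions $\psi_{\mu_i}$. For $\mathsf{Per}$, code a mixture by $(w_i,g(\mu_i))_i$.

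### 4.4 Frameworks outside the six types

**Proposition 5.** Let $\mathscr F$ be a standard framework with countable alphabets and discounted or total reward. In ZFC, $\mathscr F$ reduces to every standard framework of the six types, and none of those reduces to $\mathscr F$.

*Proof.* The first claim follows from Lemma 2(3), Lemma 4 and Proposition 1.

If the second failed, then $\mathscr M(F_\sigma)$ or $\mathscr M(G_\delta)$ would reduce to $\mathscr F$. Either way, for each countable $D\subseteq2^{\mathbb N}$, some environment of $\mathscr F$ gives $z^*$ one value when $z\in D$ and a different value when $z\notin D$. In particular $z\mapsto z^*$ is injective.

Let $K$ be the set of condensation points of its range, in the Polish space of agents. Then $K$ is closed and nonempty, and each nonempty relatively open subset of $K$ contains uncountably many translated agents. Choose a countable $D$ whose image is a dense subset of $K$. The corresponding performance function takes two different values on dense subsets of $K$, so its restriction to $K$ is nowhere continuous. But it is a pointwise limit of continuous functions, which contradicts Baire's theorem. ∎

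Alexander and Pedersen close by listing variants whose performance is not a real number, including multi-reward, preference-based and non-Archimedean RL. To cover these, let a **preference framework** consist of sets $A,E$ and a preorder $\preceq_\mu$ on $A$ for each $\mu\in E$. A reduction must now satisfy $\pi\preceq_\mu\rho\iff\pi^*\preceq_{\mu^*}\rho^*$.

Let $\mathscr O$ be deterministic RL with two actions and two percepts, of rewards $0$ and $1$, under the **overtaking** order. That is, $\pi\preceq_\mu\rho$ if the cumulative reward of $\pi$ is at most that of $\rho$ at all sufficiently late times.

**Theorem 3.** Under CH, every preference framework of size at most $2^{\aleph_0}$ reduces to $\mathscr O$. In the model of Theorem 2, no standard framework of type $\mathsf{Up}$ does.

*Proof.* Assume CH. By Parovičenko's theorem [14], every Boolean algebra of size at most $\aleph_1$ embeds in $\mathcal P(\mathbb N)$ modulo finite sets. Apply this to the algebra generated by the sets $\{\sigma:\sigma\preceq_\mu\pi\}$, $\pi\in A$. We obtain $G(\pi,\mu)\in2^{\mathbb N}$ such that
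$$\pi\preceq_\mu\rho\iff G(\pi,\mu)(n)\le G(\rho,\mu)(n)\text{ for all large }n.$$

Apply Lemma 5, let $\pi^*$ play the bits of $f(\pi)$, and fix $\mu$. Given $z$, let $i\le n$ be least such that some point of $C_i$ agrees with $z$ in its first $n$ bits. Put $b_n(z)=g_i(z)(n)$, or $0$ if there is no such $i$. For $z=f(\pi)$, this index eventually equals the least $i$ with $z\in C_i$. So $b_n(f(\pi))=G(\pi,\mu)(n)$ for all large $n$.

Each $b_n$ is continuous and so depends on finitely many bits. Choose times with $t_{n+1}>t_n+1$ such that $b_n$ depends only on the first $t_n-1$ bits. Let $\mu^*$ pay $b_n$ at time $t_n$, pay $1-b_n$ at time $t_n+1$, and pay $0$ otherwise. The cumulative reward is $n-1+b_n$ at time $t_n$, and is independent of the agent at all other times. This gives a reduction.

For the second claim, suppose $\mathscr M(G_\delta)$ reduces to $\mathscr O$. The agents of $\mathscr O$ form a Cantor space, in which each set $\{\rho:\sigma\preceq_\nu\rho\}$ is $F_\sigma$. If $B$ is $G_\delta$ and $z_0\in B$, then $B=\{z:z_0^*\preceq_{B^*}z^*\}$. So $z\mapsto z^*$ witnesses (Flat), which fails in the model. ∎

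## 5 Summary and conclusion

We compared RL frameworks by asking whether every environment's ranking of agents can be reproduced after translation. For the six types of Definition 4, Theorem 1 determines the status of every such comparison. Within a type, the remaining modelling choices provably do not matter. Between types, every reduction absent from Figure 1 is independent of ZFC, assuming ZFC is consistent.

Alexander and Pedersen asked which version of RL is intended by the thesis that reward is enough [18]. As far as representing rankings goes, the answer depends on set theory. Under CH, one deterministic framework with binary actions and binary rewards represents every preference framework of size at most the continuum. In the Sacks model, that same framework cannot represent upper average reward (Theorem 3).

The translations built under CH use a well-ordering of the continuum and are not algorithms. The practical content lies in the negative half: for the 17 missing arrows, no construction can be proved in ZFC to preserve all rankings, however much computation it is allowed. We have not classified the countable-alphabet discounted and total-reward frameworks among themselves. Nor have we determined which patterns between Figure 1 and total collapse are consistent.

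## References

1. S. A. Alexander. Intelligence via ultrafilters: structural properties of some intelligence comparators of deterministic Legg-Hutter agents. *Journal of Artificial General Intelligence* 10 (2019).
2. S. A. Alexander, A. P. Pedersen. Representation and invariance in reinforcement learning. arXiv:2112.07752.
3. R. J. Aumann. Borel structures for function spaces. *Illinois Journal of Mathematics* 5 (1961).
4. J. E. Baumgartner. Sacks forcing and the total failure of Martin's axiom. *Topology and its Applications* 19 (1985).
5. S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence* 1 (2019).
6. K. Ciesielski, J. Pawlikowski. *The Covering Property Axiom, CPA*. Cambridge University Press, 2004.
7. V. Fischer, D. Schrittesser. A Sacks indestructible co-analytic maximal eventually different family. *Fundamenta Mathematicae* 252 (2021).
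8. A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
9. K. Kunen. *Inaccessibility Properties of Cardinals*. PhD thesis, Stanford University, 1968.
10. P. B. Larson, A. W. Miller, J. Steprāns, W. A. R. Weiss. Universal functions. *Fundamenta Mathematicae* 227 (2014).
11. S. Legg, M. Hutter. Universal intelligence: a definition of machine intelligence. *Minds and Machines* 17 (2007).
12. S. J. Majeed, M. Hutter. Exact reduction of huge action spaces in general reinforcement learning. *AAAI* 2021. arXiv:2012.10200.
13. A. W. Miller. *Borel hierarchies*. Lecture notes, University of Wisconsin, 2014, revised 2017.
14. I. I. Parovičenko. A universal bicompact of weight ℵ. *Soviet Mathematics Doklady* 4 (1963).
15. M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
16. B. V. Rao. On discrete Borel spaces and projective sets. *Bulletin of the American Mathematical Society* 75 (1969).
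17. K. W. Ross, R. Varadarajan. Markov decision processes with sample path constraints: the communicating case. *Operations Research* 37 (1989).
18. D. Silver, S. Singh, D. Precup, R. S. Sutton. Reward is enough. *Artificial Intelligence* 299 (2021).
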